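# Kino-Rule: Robustly Near-Optimal Parallel Kinodynamic Planning for Lipschitz Systems in $(1/\varepsilon)^{n+m+O(1)}$ Work

Claude

*Autonomous unpublished manuscript*

**Abstract.** Region-based kinodynamic planners summarize each region by one state. The resulting errors accumulate, so the standard guarantee of accuracy $\varepsilon$ for Lipschitz dynamics in $n$ dimensions requires about $\varepsilon^{-2n}$ regions. We introduce *Kino-Rule*, a randomized parallel planner that removes the factor two from this exponent by storing short control rules in place of states. We assume Lipschitz dynamics with $n$ states and $m$ controls on a compact domain, a Lipschitz running cost bounded away from zero, a fixed cost budget, and access to clearance tests. No controllability is assumed. With high probability, the planner returns a valid solution costing at most $\varepsilon$ more than any solution within budget that has margin $\varepsilon$ from the obstacles and inside the goal. For fixed dimensions and constants, its total work is $\tilde O(\varepsilon^{-n-\max\{m+1,4\}})$. This drops to $\tilde O(\varepsilon^{-n-4})$ when the dynamics and cost are affine in a control that ranges over a polytope. In the black-box model, every planner needs $\Omega(\varepsilon^{-n-m+1})$ and $\Omega(\varepsilon^{-n+1})$ work, respectively, in the worst case. Both exponents are therefore optimal up to an additive constant.

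## I. Introduction

Robots with complex dynamics need motion plans that are feasible, cheap to execute, and quick to compute. Parallel hardware has made a large difference. In particular, *Kino-PAX*$^+$ of Perrault, Ho, and Lahijanian [1] divides the state space into fixed regions and lets thousands of threads compete to store the cheapest node in each. This raises two quantitative questions: how small must the regions be for a prescribed accuracy, and how much work does that accuracy require?

The analysis in [1] gives an error proportional to the region diameter. However, it is asymptotic in the number of iterations, and it relies on *dynamic clearance*, the ability to steer between perturbed states. Without that ability, a displacement caused by replacing a state with its region's representative may never be corrected. A plan with $1/\varepsilon$ steps can suffer one such displacement per step. The standard remedy is to use regions of diameter $\varepsilon^2$ [10], [11], which doubles the dimension in the exponent.

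In this paper, we show that this doubling is unnecessary. Our planner, *Kino-Rule*, keeps the fixed, independently updated regions of [1] but changes what they store. For each number of remaining steps, a region holds a short randomized rule for choosing a control. The rules are evaluated by rollouts that are never rounded to the grid. Each rule is made nearly as good as every fixed control, on average over *every* Gaussian window of a certain width, wherever the window is centered. The analysis can then slide a window along an unknown reference trajectory without rounding its center.

Our contributions, under the assumptions of Section II, are: (i) a planner that attains accuracy $\varepsilon$ with regions of diameter $\Theta(\varepsilon/\log(1/\varepsilon))$ and no controllability assumption, (ii) a bound of $\tilde O(\varepsilon^{-n-\max\{m+1,4\}})$ on its total work, counting arithmetic as well as model evaluations, and (iii) a short lower bound showing that this exponent is within $2$ of optimal when $m\ge3$.

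For a 12-dimensional control-affine Lipschitz model with box input bounds and time as the cost, our work exponent is $16$, while the standard grid alone has exponent $24$. The results are theoretical. The hidden constants and logarithmic factors are large, and we make no claim about practical speed.

### A. Related Work

*Sampling-Based Kinodynamic Planning.* SST [2] and Kino-PAX$^+$ [1] retain locally cheapest nodes and come with asymptotic analyses. Moncton and Frew [3] observe that such pruning can discard every trajectory close to the optimum, and they give a revised argument under dynamic clearance. The label-correcting method of Paden and Frazzoli [4] converges as its resolution is refined. Deshpande and How [5] prove finite-sample guarantees for differentially flat systems, measured against smooth trajectories that leave spare control authority. Kino-Rule needs neither flatness nor spare authority. Unlike these tree planners, it evaluates the dynamics at states that it has not reached.

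*Approximation Algorithms.* Provably good kinodynamic planning began with Donald, Xavier, Canny, and Reif [6]. For $d$ degrees of freedom, so that $n=2d$, Donald and Xavier obtain exponent $3d$ under decoupled dynamics bounds [7]. They obtain roughly $6d-1$ under coupled bounds, in work that also treats open-chain manipulators [8]. Reif and Wang [9] reduce the latter to $4d-2$ for a point mass. Our exponent is $2d+4$ for every Lipschitz control-affine minimum-time problem with polytopic input bounds. For point masses with $d\le3$, the specialized bounds remain at least as good.

*Grid Methods.* The Euler scheme for reachable sets, with time step $h$ and grid spacing $\rho$, has error $O(h+\rho/h)$ [10], [11]. Markov chain approximations [12] round without bias, so their errors add like a random walk. This suggests spacing $\varepsilon^{3/2}$, which still multiplies $n$ by $3/2$. First-order rates are known for eikonal problems with additional regularity [13]. Our lower bound is a standard hidden-bump argument in the style of Chow and Tsitsiklis [14].

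*Policy Search and Multi-Group Learning.* Choosing policies backward in time from rollouts is the method of Bagnell, Kakade, Ng, and Schneider [15]. Our rule update is a randomized form of the decision-list algorithms of Tosh and Hsu [16] and Globus-Harris, Kearns, and Roth [17]. The new step is to use polylogarithmically many polynomial "groups" per region to control all translates of a Gaussian window at once. This is what prevents spatial errors from accumulating.

## II. Problem Formulation

Consider a robot with state space $X=[0,1]^n$, compact control space $U\subset\mathbb R^m$, and dynamics and cost

$$\dot x(t)=f(x(t),u(t)),\qquad \mathrm{cost}=\int_0^{t_f}\ell(x(t),u(t))\,dt. \tag{1}$$

Controls are measurable. We write $|\cdot|$ for the Euclidean norm and $\mathbb B_r(x)$ for the closed ball.

**Assumption 1.** For a known $K\ge1$, both $f$ and $\ell$ are $K$-Lipschitz with respect to $|x-x'|+|u-u'|$. Moreover, $|f|\le K$ and $\ell\ge1$.

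Any positive lower bound on $\ell$ can be scaled to $1$. This is the non-degeneracy condition of [1], [2]. We extend $f$ and $\ell$ to $x\in\mathbb R^n$ by projecting $x$ onto $X$. Set

$$g=f/\ell,\qquad L=K+K^2 .$$

Then $|g|\le L$ and $g$ is $L$-Lipschitz. A trajectory parametrized by its accumulated cost satisfies $y'=g(y,u)$.

Let $X_{\rm goal}\subseteq X_{\rm valid}\subseteq X$. A *solution* is a trajectory that starts at $x_{\rm init}$, stays in $X_{\rm valid}$, and ends in $X_{\rm goal}$.

**Definition 1 (Robust solution).** A solution $\mathbf x$ is *$\varepsilon$-robust* if $\mathbb B_\varepsilon(\mathbf x(t))\subseteq X_{\rm valid}$ for all $t$ and $\mathbb B_\varepsilon(\mathbf x(t_f))\subseteq X_{\rm goal}$. The infimum of the costs of such solutions is $c^*_\varepsilon(x_{\rm init})$.

**Assumption 2.** The planner can evaluate $f$ and $\ell$ at any point, and can list an $h$-net of $U$ of size $O(h^{-m})$. For $S\in\{X_{\rm valid},X_{\rm goal}\}$, it has a *clearance test* that, given $(x,r)$, accepts if $\mathbb B_{2r}(x)\subseteq S$ and rejects if $\mathbb B_r(x)\not\subseteq S$.

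Each evaluation, test, listed control, real arithmetic operation, and uniform or Gaussian draw is one unit of *work*. *Depth* is parallel time with unlimited processors. Throughout, $n,m,U,K$ and a cost budget $C\ge1$ are fixed.

**Problem 1 (Robustly Near-Optimal Planning).** Given $x_{\rm init}$ and $\varepsilon,\eta\in(0,\frac12]$, return the control of a solution or report failure. If $c^*_\varepsilon(x_{\rm init})\le C$, then with probability at least $1-\eta$ return a solution of cost at most $c^*_\varepsilon(x_{\rm init})+\varepsilon$.

The planner draws its controls from a finite set.

**Definition 2 (Sufficient control set).** A finite $V\subseteq U$ is *$h$-sufficient* if, for all $x$ and $u\in U$, the vector $g(x,u)$ is within distance $Lh$ of the convex hull of $g(x,V)$.

Every $h$-net is $h$-sufficient. We write $q=|V|$. The notation $\tilde O$ hides factors polylogarithmic in $1/\varepsilon$, $1/\eta$, and $q$.

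## III. Kino-Rule Algorithm

Kino-Rule works backward from the goal in stages. Stage $j$ constructs the rules to be used when $j$ steps remain, where each step costs about $h$. Within a stage, every region runs three subroutines: sampling rollouts, estimating moments, and updating its rule. Regions read only the rules of earlier stages, so they all run in parallel.

### A. Core Algorithm

#### 1) Initialization

Given $h>0$, define

$$\begin{aligned}
&N=\lfloor C/h\rfloor, &&\lambda=\lceil16\ln(1/h)\rceil, &&\theta=1+\sqrt n\,Lh,\\
&\gamma=e^{-5n^2LC}, &&\alpha=\frac{\gamma h}{100C}, &&\Delta=20nL^2Ce^{4LC}\lambda h,
\end{aligned}$$

and the window widths and radii

$$s_j=10\sqrt{n\lambda}\;h\,(1-Lh)^{-3j/2},\qquad r_j=\sqrt\lambda\,s_j .$$

Choose $h$ to be the largest power of two such that

$$h\le\frac{\gamma}{100\cdot2^nC}\qquad\text{and}\qquad 4LC\Delta\le\varepsilon. \tag{2}$$

Thus $h=\Theta(\varepsilon/\log(1/\varepsilon))$ and $\sqrt nLh\le\frac12$. We also have $(3/4)^\lambda\le e^{-\lambda/8}\le h^2$ and $(1-Lh)^{-1}\le e^{2Lh}$. Hence, for $j\le N$,

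$$(3/4)^\lambda\le\alpha,\qquad 2^{n/2}e^{-\lambda/8}\le\alpha,\qquad r_j\le10\sqrt n\,e^{3LC}\lambda h. \tag{3}$$

Fix an $h$-sufficient set $V$. Partition $\mathbb R^n$ into regions $Q=x_Q+h[-1,1)^n$. A region is *free* if $x_Q\in X$ and the clearance test for $X_{\rm valid}$ accepts $(x_Q,\varepsilon/4)$. It is a *target* if the same holds for $X_{\rm goal}$.

For $v\in V$, the *step* $S_v$ is defined on each region by

$$S_v(x_Q+h\xi)=x_Q+h\,g(x_Q,v)+\theta h\,\xi,\qquad \xi\in[-1,1)^n. \tag{4}$$

The step retains the local coordinate $\xi$. The slight dilation $\theta$ ensures that the images of neighboring regions leave no gaps.

#### 2) Rules and Rollouts

For a multi-index $a$, let $\xi^a$ be the corresponding monomial and $|a|$ its degree. A *gate* is a polynomial

$$p(\xi)=\tfrac12\pm\tfrac14\xi^a,\qquad 1\le|a|\le2\lambda .$$

A *rule* is a list $\Lambda=((p_1,v_1),(p_2,v_2),\dots)$ of at most $\lambda$ gate–control pairs. At local coordinate $\xi$, entry $i$ fires independently with probability $p_i(\xi)$, and the first entry that fires supplies the control. Entry $i$ is therefore used with probability

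$$\omega_i(\xi)=p_i(\xi)\prod_{l<i}\bigl(1-p_l(\xi)\bigr).$$

Each free region $Q$ stores one rule $\Lambda_{j,Q}$ per stage.

> **Algorithm 1:** `Rollout`$(j,x)$
>
> 1. For $i=j,j-1,\dots,1$:
>    - Let $Q$ be the region of $x$. If $Q$ is not free, fail.
>    - Draw $v$ from $\Lambda_{i,Q}$ at $\xi=(x-x_Q)/h$. If no entry fires, fail.
>    - Set $x\gets S_v(x)$.
> 2. Succeed if the region of $x$ is a target, and fail otherwise.

Let $W_j(x)\in[0,1]$ be the success probability of `Rollout`$(j,x)$, given the stored rules. This function may be very irregular, and it is never stored.

For a fixed stage $j$ and free region $Q$, define

$$G_v(\xi)=W_{j-1}\bigl(S_v(x_Q+h\xi)\bigr),\qquad G_\Lambda=\sum_i\omega_i\,G_{v_i}.$$

Then $W_j(x_Q+h\xi)=G_{\Lambda_{j,Q}}(\xi)$. We write $\langle\cdot\rangle$ for the average over $\xi\in[-1,1)^n$.

#### 3) Moment Estimation

The region estimates $\langle\xi^aG_v\rangle$ for all $v\in V$ and $|a|\le2\lambda(\lambda+1)$. One batch of rollouts serves all controls. Let $J\ge1$ be the total number of tuples $(j,Q,v,a)$ with $x_Q\in X$, and set

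$$M=\bigl\lceil2(L+2)^{2n}\alpha^{-2}\ln(4J/\eta)\bigr\rceil .$$

Draw $w_1,\dots,w_M$ independently and uniformly from $x_Q+(L+2)h[-1,1]^n$. This cube contains every box $S_v(Q)$. Let $Y_i\in\{0,1\}$ indicate the success of `Rollout`$(j-1,w_i)$. Define

$$\hat\mu_{v,a}=\Bigl(\frac{L+2}{\theta}\Bigr)^{n}\frac1M\sum_{i:\,w_i\in S_v(Q)}Y_i\left(\frac{w_i-x_Q-hg(x_Q,v)}{\theta h}\right)^{a}. \tag{5}$$

For a polynomial $P=\sum_aP_a\xi^a$, the estimate of $\langle PG_v\rangle$ is $\hat I_v(P)=\sum_aP_a\hat\mu_{v,a}$.

#### 4) Rule Update

The region looks for a gate under which some control beats the current rule, and places that pair at the front of the list.

> **Algorithm 2:** `UpdateRule`
>
> 1. For each gate $p$, choose $v_p\in\arg\max_{v\in V}\hat I_v(p)$. Let $\Lambda$ be empty.
> 2. Repeat at most $\lceil1/\alpha\rceil$ times:
>    - Find a gate $p$ with $\hat I_{v_p}(p)-\sum_i\hat I_{v_i}(p\,\omega_i)>5\alpha$. If there is none, exit the loop.
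>    - Prepend $(p,v_p)$ to $\Lambda$ and keep only the first $\lambda$ entries.
> 3. Return $\Lambda$.

#### 5) Solution Extraction

Once the rules are built, the planner runs them from random points near $x_{\rm init}$. The controls of a successful rollout are then applied open-loop from $x_{\rm init}$ itself.

> **Algorithm 3:** `Kino-Rule`
>
> *Construction.* For $j=1,\dots,N$, and for all free $Q$ in parallel, run $M$ fresh rollouts, compute (5), and set $\Lambda_{j,Q}\gets$ `UpdateRule`.
>
> *Query.*
> 1. For each $j=0,\dots,N$, make $\lceil4\gamma^{-1}\ln(2/\eta)\rceil$ independent trials. A trial draws $x$ with density proportional to $\exp(-|x-x_{\rm init}|^2/s_j^2)$. If $|x-x_{\rm init}|\le r_j$, it runs `Rollout`$(j,x)$.
> 2. If no trial succeeds, report failure.
> 3. Take a successful trial with the least $j$. Let it use controls $v_0,\dots,v_{j-1}$ in regions $Q_0,\dots,Q_{j-1}$. Return the control that holds each $v_i$, in order, for time $h/\ell(x_{Q_i},v_i)$.

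## IV. Analysis

In this section, we prove that Kino-Rule solves Problem 1, bound its work, and compare that bound with what any planner can achieve. The analysis tracks the following average of the success probability.

**Definition 3 (Window).** For $z\in\mathbb R^n$, let

$$\psi_{j,z}(x)=e^{-|x-z|^2/s_j^2},\qquad \Psi_j(z)=\frac{\int\psi_{j,z}W_j}{\int\psi_{j,z}} .$$

A region $Q$ is *near* $(j,z)$ if $|x_Q-z|\le r_j$.

Every point of a region that is not near $(j,z)$ is at distance at least $r_j-\sqrt n\,h\ge r_j/2$ from $z$. By (3),

$$\int_{|x-z|\ge r_j/2}\psi_{j,z}\;\le\; e^{-\lambda/8}\int e^{-|x-z|^2/(2s_j^2)}dx\;\le\;\alpha\int\psi_{j,z}. \tag{6}$$

Call the construction *accurate* if every estimate (5) is within $\alpha$ of $\langle\xi^aG_v\rangle$. We first show that each rule competes with every control under every gate.

**Lemma 1.** *The construction is accurate with probability at least $1-\eta/2$. If it is accurate, then for every stage $j$, free region $Q$, gate $p$, and $v\in V$,*

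$$\bigl\langle p\,(G_v-G_{\Lambda_{j,Q}})\bigr\rangle\le8\alpha. \tag{7}$$

*Proof.* Condition on the rules of the stages before $j$. Then (5) is an average of $M$ independent variables with mean $\langle\xi^aG_v\rangle$ and absolute value at most $(L+2)^n$. By Hoeffding's inequality, its error exceeds $\alpha$ with probability at most

$$2\exp\bigl(-M\alpha^2/(2(L+2)^{2n})\bigr)\le\eta/(2J).$$

A union bound gives the first claim.

Assume accuracy. Let $\|P\|_1$ be the sum of the absolute coefficients of a polynomial $P$. This norm is submultiplicative and bounds $|P|$ on $[-1,1]^n$. Every gate has $\|p\|_1=\|1-p\|_1=3/4$. Therefore, for *every* rule $\Lambda$, the quantity $\hat I_v(p)-\sum_i\hat I_{v_i}(p\,\omega_i)$ differs from $\langle p(G_v-G_\Lambda)\rangle$ by at most

$$\alpha\sum_{i\ge0}(3/4)^{i+1}=3\alpha .$$

Prepending $(p,v_p)$ replaces $G_\Lambda$ by $G_\Lambda+p(G_{v_p}-G_\Lambda)$. When Algorithm 2 does so, $\langle G_\Lambda\rangle$ rises by more than $2\alpha$. Deleting entry $\lambda+1$ lowers it by at most $(3/4)^{\lambda+1}\le\alpha$. Each update thus gains more than $\alpha$.

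Since $0\le G_\Lambda\le1$, there are fewer than $1/\alpha$ updates, so the loop ends because no gate qualifies. By the choice of $v_p$, every estimated difference is then at most $5\alpha$. Adding the error $3\alpha$ gives (7). ∎

The next lemma passes from finitely many gates to a continuum of windows.

**Lemma 2.** *Suppose that the construction is accurate, $1\le j\le N$, and all regions near $(j,z)$ are free. Then, for every $v\in V$,*

$$\int\psi_{j,z}\,W_j\;\ge\;\int\psi_{j,z}\,(W_{j-1}\circ S_v)\;-\;23\alpha\int\psi_{j,z}.$$

*Proof.* Let $Q$ be near $(j,z)$. Then $\psi_{j,z}(x_Q+h\xi)=\psi_{j,z}(x_Q)\,e^{P(\xi)}$, where

$$P(\xi)=-\frac{2h\,(x_Q-z)\cdot\xi+h^2|\xi|^2}{s_j^2},\qquad \|P\|_1\le\frac{2h\sqrt{n\lambda}}{s_j}+\frac{nh^2}{s_j^2}\le\frac15+\frac1{100}<\frac14 .$$

Put $R=\sum_{i=1}^{\lambda}P^i/i!$. This polynomial has degree at most $2\lambda$ and no constant term, and $\|R\|_1\le e^{1/4}-1<\frac12$. On the cube, $|e^P-1-R|\le4^{-\lambda}\le\alpha$.

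With $p_\pm=\frac12\pm\frac14\xi_1$, we have the identity

$$1+R=\sum_{a:\,R_a\ne0}4|R_a|\Bigl(\tfrac12+\tfrac14\operatorname{sgn}(R_a)\,\xi^a\Bigr)+\bigl(1-2\|R\|_1\bigr)(p_++p_-).$$

So $1+R$ is a nonnegative combination of gates whose coefficients sum to $2$. By (7) and $|G_v-G_{\Lambda_{j,Q}}|\le1$,

$$\bigl\langle e^P(G_v-G_{\Lambda_{j,Q}})\bigr\rangle\le16\alpha+\alpha\le22\alpha\,\langle e^P\rangle,$$

where the last step uses $e^P\ge e^{-1/4}$. Equivalently,

$$\int_Q\psi_{j,z}\,(W_{j-1}\circ S_v-W_j)\le22\alpha\int_Q\psi_{j,z}.$$

Sum this over the near regions. By (6), all other regions together contribute at most $\alpha\int\psi_{j,z}$. ∎

We now show that a fixed control carries a window along the dynamics with only a small multiplicative loss.

**Lemma 3.** *Let $z\in\mathbb R^n$, $v\in V$, $j\ge1$, and $z'=z+hg(z,v)$. For every measurable $W\ge0$,*

$$\int\psi_{j,z}\,(W\circ S_v)\;\ge\;e^{-2n^2Lh}\int\psi_{j-1,z'}\,W .$$

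*Proof.* Let $S_{Q,v}$ be the affine map (4) on the closed region $\bar Q$. Changing variables in each region gives

$$\int\psi_{j,z}\,(W\circ S_v)=\theta^{-n}\int W(w)\sum_{Q:\,w\in S_{Q,v}(\bar Q)}\psi_{j,z}\bigl(S_{Q,v}^{-1}w\bigr)\,dw. \tag{8}$$

Fix $w$. Since $Lh<1$, the contraction principle gives an $x$ with $x+hg(x,v)=w$. Let $Q$ be its region. Then

$$w-x_Q-hg(x_Q,v)=(x-x_Q)+h\bigl(g(x,v)-g(x_Q,v)\bigr).$$

Each coordinate of this vector has absolute value at most $h+\sqrt nLh^2=\theta h$. Hence $w\in S_{Q,v}(\bar Q)$. The preimage $x'=S_{Q,v}^{-1}w$ satisfies

$$|x'-x|\le(\theta-1+Lh)\,|x-x_Q|\le2nLh^2 .$$

Also, $|w-z'|\ge(1-Lh)|x-z|$. Applying $(a+b)^2\le a^2/(1-Lh)+b^2/(Lh)$, we obtain

$$\frac{|x'-z|^2}{s_j^2}\le\frac{|w-z'|^2}{(1-Lh)^3s_j^2}+\frac{4n^2Lh^3}{s_j^2}\le\frac{|w-z'|^2}{s_{j-1}^2}+nLh .$$

The sum in (8) is therefore at least $e^{-nLh}\psi_{j-1,z'}(w)$. Finally, $\theta^{-n}\ge e^{-n^{3/2}Lh}$, and $n+n^{3/2}\le2n^2$. ∎

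The ratio of the integrals of consecutive windows is $(s_{j-1}/s_j)^n\ge e^{-3nLh}$. So, under the hypotheses of Lemma 2, Lemmas 2 and 3 combine to give

$$\boxed{\;\Psi_j(z)\;\ge\;e^{-5n^2Lh}\,\Psi_{j-1}\bigl(z+hg(z,v)\bigr)-23\alpha\qquad\text{for all }v\in V.\;} \tag{9}$$

This is the central estimate. It is a Bellman inequality at arbitrary real centers $z$, although the planner stores only polylogarithmically many numbers per region and stage.

Two further lemmas connect the discrete steps with the continuous system. The first uses the rounding argument of Bárány and Grinberg [18], which we include for completeness.

**Lemma 4.** *Let $y'=g(y,u)$ on $[0,kh]$, where $k\le N$. There are $v_0,\dots,v_{k-1}\in V$ such that the points $y_0=y(0)$, $y_{i+1}=y_i+hg(y_i,v_i)$ satisfy*

$$|y_i-y(ih)|\le e^{LC}(2nL+2L^2C)\,h\qquad(0\le i\le k).$$

*Proof.* Write $g_{i,v}=g(y(ih),v)$. The mean velocity of $y$ on $[ih,(i+1)h]$ is within $L^2h$ of the mean of $g(y(ih),u(\cdot))$. By Definition 2 and convexity, it is within $2L^2h$ of some $b_i=\sum_v\pi_{i,v}g_{i,v}$, where $\pi_i$ is a probability vector on $V$.

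Keep the $b_i$ fixed and modify the $\pi_i$ for $l=1,\dots,k$ in turn. At step $l$, consider all tuples of probability vectors $(\pi_0,\dots,\pi_{l-1})$ that are supported within the current supports and satisfy

$$\sum_{i<l}\sum_v\pi_{i,v}g_{i,v}=\sum_{i<l}b_i .$$

They form a polytope containing the current tuple. Replace the current tuple by a vertex. The polytope is defined by nonnegativity and $l+n$ equations, so the vertex has at most $l+n$ positive coordinates. Thus all but at most $n$ of its vectors are point masses.

At the end, choose $v_i$ in the support of $\pi_i$. Supports only shrink, so these choices agree with every point mass present at step $l$. Hence $|\sum_{i<l}(g_{i,v_i}-b_i)|\le2nL$ for all $l$. The errors $e_i=|y_i-y(ih)|$ then obey

$$e_l\le Lh\sum_{i<l}e_i+2nLh+2L^2Ch,$$

and the discrete Grönwall inequality completes the proof. ∎

**Lemma 5.** *A control returned from a $j$-step trial always produces a solution of cost at most $jh+\varepsilon$.*

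*Proof.* Let $x_0,\dots,x_j$ be the rollout states, lying in regions $Q_0,\dots,Q_j$. Let $\mathbf x$ be the true trajectory from $x_{\rm init}$ under the returned control, with switching times $0=t_0<\dots<t_j$. Set

$$e_i=|\mathbf x(t_i)-x_i|,\qquad d_i=e_i+(L+\sqrt n)h .$$

Rescale the $i$th time interval linearly to $[0,h]$. On it, the trajectory $w$ satisfies $w'=f(w,v_i)/\ell(x_{Q_i},v_i)$. Therefore $|w-x_{Q_i}|\le d_i$ and $|w'-g(x_{Q_i},v_i)|\le Ld_i$. By (4),

$$x_{i+1}=x_i+hg(x_{Q_i},v_i)+(\theta-1)(x_i-x_{Q_i}),$$

and the last term has norm at most $nLh^2$. It follows that

$$e_{i+1}\le e_i+Lhd_i+nLh^2\le(1+Lh)e_i+3nL^2h^2 .$$

Since $e_0\le r_j$, we get $e_i\le e^{LC}(r_j+3nL^2Ch)$. By (2) and (3), $d_i\le\Delta\le\varepsilon/4$ for all $i\le j$.

The regions $Q_0,\dots,Q_{j-1}$ are free, so each piece of $\mathbf x$ lies in $\mathbb B_{\varepsilon/4}(x_{Q_i})\subseteq X_{\rm valid}$. The region $Q_j$ is a target, so $\mathbf x(t_j)\in X_{\rm goal}$. Piece $i$ costs

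$$\int_0^h\frac{\ell(w(\sigma),v_i)}{\ell(x_{Q_i},v_i)}\,d\sigma\le h(1+L\Delta).$$

The total is at most $jh+LC\Delta\le jh+\varepsilon$. ∎

We can now prove the main result.

**Theorem 1.** *Under Assumptions 1 and 2, with $n,m,U,K,C$ fixed and an $h$-sufficient control set of size $q$, Kino-Rule solves Problem 1. Its construction takes*

$$\tilde O\bigl(\varepsilon^{-n-4}+q\,\varepsilon^{-n-1}\bigr)\ \text{work}\qquad\text{and}\qquad\tilde O(\varepsilon^{-2})\ \text{depth}.$$

*The stored rules have total size $\tilde O(\varepsilon^{-n-1})$ and do not depend on $x_{\rm init}$. Each query takes $\tilde O(\varepsilon^{-2})$ work.*

*Proof.* By Lemma 5, every returned control gives a solution. Suppose that $c^*=c^*_\varepsilon(x_{\rm init})\le C$ and that the construction is accurate.

*Reference windows.* Let $k=\lfloor c^*/h\rfloor\le N$. There is an $\varepsilon$-robust solution of some cost $c\in[kh,(k+1)h)$. Parametrize it by cost as $y:[0,c]\to X$, apply Lemma 4, and put $z_j=y_{k-j}$. Then $z_k=x_{\rm init}$, and for each $j\ge1$ we have $z_{j-1}=z_j+hg(z_j,v)$ for some $v\in V$.

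By (2) and (3),

$$r_j+e^{LC}(2nL+2L^2C)h+Lh\le\Delta\le\varepsilon/2 .$$

So if $Q$ is near $(j,z_j)$, then $x_Q$ is within $\varepsilon/2$ of $y((k-j)h)$. Hence $\mathbb B_{\varepsilon/2}(x_Q)\subseteq X_{\rm valid}$, and $Q$ is free. If $j=0$, then $x_Q$ is also within $\varepsilon/2$ of $y(c)$, and $Q$ is a target.

*Success probability.* By (6), $\Psi_0(z_0)\ge1-\alpha$. Apply (9) at $z_1,\dots,z_k$. Since $kh\le C$,

$$\Psi_k(x_{\rm init})\ge\gamma(1-\alpha)-23k\alpha\ge\gamma\,(1-\alpha-0.23)\ge\gamma/2 .$$

By (6), the distance check rejects a trial with probability at most $\alpha\le\gamma/4$. Each $k$-step trial thus succeeds with probability at least $\gamma/4$, and all of them fail with probability at most $\eta/2$.

Together with Lemma 1, this shows that a trial with $j\le k$ is returned with probability at least $1-\eta$. By Lemma 5, its cost is at most $kh+\varepsilon\le c^*+\varepsilon$.

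*Resources.* There are $O(h^{-1})$ stages, $O(h^{-n})$ free regions, and $O(\lambda^{2n})=\tilde O(1)$ multi-indices. In one stage, one region spends:

- $\tilde O(h^{-3})$ work on $M=\tilde O(h^{-2})$ rollouts of at most $N$ steps;
- $\tilde O(M+q)$ work on the estimates (5), as shown in the Appendix;
- $\tilde O(q+h^{-1})$ work on Algorithm 2.

The total is $\tilde O(h^{-n-1}(h^{-3}+q))$. The rollouts and the update loop have depth $\tilde O(h^{-1})$, and the other operations have depth $\tilde O(1)$. All stages together therefore have depth $\tilde O(h^{-2})$. Each rule has at most $\lambda$ entries, and a query runs $\tilde O(N)$ rollouts. Substituting $h=\Theta(\varepsilon/\log(1/\varepsilon))$ gives the stated bounds. ∎

**Corollary 1.** *Under Assumptions 1 and 2, with $n,m,U,K,C$ fixed, Problem 1 can be solved with $\tilde O(\varepsilon^{-n-\max\{m+1,4\}})$ work. If $U$ is a given convex polytope and $f,\ell$ are affine in $u$, then $\tilde O(\varepsilon^{-n-4})$ work suffices.*

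*Proof.* For the first claim, let $V$ be an $h$-net. For the second, let $V$ be the vertex set of $U$. If $u=\sum_v\pi_vv$ is a convex combination of vertices, then

$$g(x,u)=\sum_v\frac{\pi_v\,\ell(x,v)}{\ell(x,u)}\,g(x,v)$$

is also a convex combination. So $V$ is $h$-sufficient and $q=O(1)$. ∎

**Remark 1 (Choice of resolution).** In [1], the region size needed for a prescribed accuracy depends on unknown properties of the optimal trajectory. Condition (2) uses only $n$, $K$, $C$, and $\varepsilon$. Theorem 1 gives the multiplicative bound $(1+\beta)c^*_\varepsilon$ whenever $\varepsilon/\beta\le c^*_\varepsilon\le C$.

Finally, we show that the exponents in Corollary 1 can be improved by at most an additive constant.

**Theorem 2.** *Let $n\ge2$, $m\ge1$, and $U=[-1,1]^m$, and let $K$ be sufficiently large in terms of $n$. Every randomized planner that solves Problem 1 with $\eta=\frac12$, and accesses the instance only as in Assumption 2, makes $\Omega(\varepsilon^{-(n+m-1)})$ evaluations in the worst case. On instances with $f,\ell$ affine in $u$, it makes $\Omega(\varepsilon^{-(n-1)})$.*

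*Proof.* Assume $\varepsilon\le1/32$. Let

$$X_{\rm valid}=X,\qquad X_{\rm goal}=\{x\in X:x_1\ge\tfrac34\},\qquad x_{\rm init}=(\tfrac14,\tfrac12,\dots,\tfrac12).$$

Choose Lipschitz functions $\varphi_2,\dots,\varphi_n\ge0$ with disjoint supports in $[\frac14,\frac12]$, each with integral $\frac14$. The dynamics are $\dot x_1=1$ and $\dot x_i=\varphi_i(x_1)u_1$ for $i\ge2$. By the time $x_1=\frac12$, the vector $x_\perp=(x_2,\dots,x_n)$ can be steered to any point of $[\frac14,\frac34]^{n-1}$, and it then stays there.

Let $Z\subset[\frac14,\frac34]^{n-1}\times U$ be a $32\varepsilon$-separated set of size $\Omega(\varepsilon^{-(n+m-1)})$. For $\zeta\in Z$, define

$$\ell_\zeta=2-b_\zeta,\qquad b_\zeta(x,u)=\max\{0,\;16\varepsilon-|(x_\perp,u)-\zeta|\}.$$

At any point, at most one $b_\zeta$ is nonzero.

Steer to the state part of $\zeta$, then hold its control part until $x_1=\frac34+\varepsilon$. This solution is $\varepsilon$-robust, and under $\ell_\zeta$ it costs at most $2(\frac12+\varepsilon)-4\varepsilon=1-2\varepsilon$. An acceptable answer must therefore cost at most $1-\varepsilon$.

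Every solution has duration between $\frac12$ and $\frac34$. So an acceptable answer for $\zeta$ has $\int b_\zeta\,dt\ge\varepsilon$, while every solution has $\sum_\zeta\int b_\zeta\,dt\le12\varepsilon$. A single control is thus acceptable for at most $12$ values of $\zeta$.

Suppose that the planner makes at most $T$ evaluations. Fix its randomness and run it with $\ell\equiv2$. Its evaluations meet at most $T$ bumps, and its run is identical for every other $\zeta$. It therefore succeeds on at most $T+12$ of the instances. Averaging over its randomness gives $T+12\ge|Z|/2$.

For the affine case, omit $u$ from $Z$ and from $b_\zeta$. Then $|Z|=\Omega(\varepsilon^{-(n-1)})$, and the same argument applies. ∎

## V. Conclusion

We have shown that robustly near-optimal planning for Lipschitz systems, with a non-degenerate cost and a fixed budget, can be done on regions only logarithmically smaller than the desired accuracy. No controllability is needed. In the black-box model, the optimal work exponent lies between $n+m-1$ and $n+m+1$ when $m\ge3$. For affine problems with box input bounds, it lies between $n-1$ and $n+4$. It remains open to close these additive gaps, to obtain a deterministic planner with a similar bound, and to determine whether low-degree versions of the rules are effective on GPUs.

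## Appendix: Implementation Considerations

Evaluating (5) separately for each control would take $\tilde O(Mq)$ work. We instead use a range tree [19]. In fixed dimension $n$, it preprocesses $M$ weighted points in $O(M\log^nM)$ work and returns the total weight in any axis-parallel box in $O(\log^nM)$ work. It is built from sorted lists and prefix sums, so it can also be constructed with $\tilde O(M)$ work and polylogarithmic depth.

For each multi-index $a'$ with $|a'|\le2\lambda(\lambda+1)$, build one tree in which $w_i$ has weight $Y_i\,((w_i-x_Q)/h)^{a'}$. For a control $v$, query all of these trees with the box $S_v(Q)$. By the binomial theorem, each $\hat\mu_{v,a}$ is a linear combination of the answers, with coefficients determined by $g(x_Q,v)$ and $\theta$. There are $\tilde O(1)$ trees and the queries are independent. All estimates therefore take $\tilde O(M+q)$ work and $\tilde O(1)$ depth.
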